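\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Lipschitz retractions onto warped Segre--Veronese cones}
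\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real partially symmetric tensors of rank at most $1$ form a cone, the closure of a Segre--Veronese manifold. Passing from a tensor to a nearest point of this cone is a discontinuous operation. We ask how small the Lipschitz constant can be for a map that sends all tensors into the cone and fixes the cone pointwise. We determine this constant for every order $K\ge2$, every symmetry type, and all mode dimensions at least $2$. The input is measured in the Frobenius norm, and the output in the Frobenius norm or in a warped geometry with parameter $\alpha\ge1$. The answer does not depend on the dimensions. In the Frobenius norm it is $\sqrt2$ for $K\le4$, except for symmetric tensors of order $3$, where it is about $1.408$. For every $K\ge5$ it lies strictly between $\sqrt2$ and $1.42$. In general, the optimal maps are obtained by a compactness argument. If the map may only rescale a best rank-$1$ approximation, then the least constant in the Frobenius norm is $\sqrt{3-2/K}$, and an explicit shrinkage rule attains it.
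\end{abstract}

\section{Introduction}

Let $\bk=(k_1,\dots,k_d)$ be positive integers with sum $K\ge2$, and let $n_1,\dots,n_d\ge2$. In the space $\HH=(\RR^{n_1})^{\otimes k_1}\otimes\cdots\otimes(\RR^{n_d})^{\otimes k_d}$ of tensors of order $K$, the \emph{Segre--Veronese cone} is
\[
\X:=\{\lambda\,\bu_1^{\otimes k_1}\otimes\cdots\otimes\bu_d^{\otimes k_d}\mid \lambda\in\RR,\ \bu_i\in\Sp^{n_i-1}\}.
\]
For $\bk=(1,1)$ and $\bk=(2)$ it consists of the matrices and the symmetric matrices of rank at most $1$. For $\bk=(1,\dots,1)$ and $\bk=(K)$ we get their higher-order analogues, the Segre and Veronese cones.

The usual way to replace a tensor by an element of $\X$ is to take a best approximation in the Frobenius norm. This is unstable: the best approximation of $(1+\epsilon)\be_1^{\otimes K}+(1-\epsilon)\be_2^{\otimes K}$ jumps when $\epsilon$ changes sign. Suppose that we give up optimality and ask only for a \emph{retraction} in the topological sense, i.e., a map $R\colon\HH\to\X$ with $R(P)=P$ for all $P\in\X$. This paper answers the following question.
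\begin{quote}
\emph{What is the least Lipschitz constant of a retraction onto $\X$, and how does it depend on the order, the symmetry type, and the dimensions?}
\end{quote}

The closest result that we know of concerns matrices. Balan and Zou \cite[Lemma 3.4]{BZ} showed that multiplying the dominant eigenprojector by the gap between the two largest eigenvalues retracts the real symmetric or complex Hermitian matrices onto the positive semidefinite ones of rank at most $1$, with Lipschitz constant at most $3+2\sqrt2$ in the Frobenius norm. For tensors, the curvature and reach of the unit sphere of $\X$ were studied by Cazzaniga, Lerario, and Rosana \cite{CLR} and by Breiding and Eggleston \cite{BE}. These quantities control best approximation close to $\X$. We are not aware of earlier work on the optimal constant for tensors.

Our starting point is the intrinsic geometry of $\X$. Extending \cite{SVV}, Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven \cite{JSVV} equipped $\X\setminus\{0\}$ with \emph{$\alpha$-warped geometries}, where $\alpha=1$ is the Euclidean one. They computed the distances by passing to a finite cover, the \emph{pre-Segre--Veronese manifold}. Their distance formula bounds the Lipschitz constant of any retraction from below. We will use their cover to construct optimal retractions.

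\subsection{Applications of Lipschitz retractions}
A Lipschitz retraction turns a stable procedure with values in $\HH$ into a stable procedure with values in $\X$. This applies to (i) approximation, (ii) interpolation and recovery, and (iii) averaging. First, an $L$-Lipschitz retraction approximates every tensor to within $1+L$ times the least possible error. Second, composing it with Kirszbraun's extension \cite{Kir} interpolates rank-$1$ data by tensors of rank at most $1$. Stable inverses for phase retrieval are constructed in this way in \cite{BZ}. Third, applying it to the arithmetic mean gives an average that depends Lipschitz continuously on the data, as an alternative to the Fr\'echet mean used in \cite[Section 6]{JSVV}. Precise statements are in Corollary~\ref{cor:applications}.

\subsection{Contributions}
The main result is Theorem~\ref{thm:main}. For $\alpha\ge1$ and $\bk\ne(3)$, the least Lipschitz constant of a retraction from the Euclidean space $\HH$ onto the $\alpha$-warped cone $\X$ is
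\[
\sup_{0<t\le\pi/\alpha}\sqrt{\frac{1-\cos(\alpha t)}{1-\cos^K\bigl(\min\{t/\sqrt K,\pi/2\}\bigr)}}.
\]
For $\bk=(3)$, the minimum is replaced by $t/\sqrt3$. The case $\alpha=1$ answers the question in the Frobenius norm. As Table~\ref{tab:values} and Corollary~\ref{cor:frobenius} show, tensors of any order can be retracted almost as stably as $2\times2$ matrices.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|ccccc}
 & $\bk=(3)$ & $K=2,3,4$, $\bk\neq(3)$ & $K=5$ & $K=6$ & $K=10$ & $K\to\infty$\\ \hline
least constant & $1.4081$ & $\sqrt2\approx1.4142$ & $1.4143$ & $1.4146$ & $1.4160$ & $1.4198$
\end{tabular}
\caption{The least Lipschitz constant of a retraction onto $\X$ in the Frobenius norm. The decimals are rounded values of \eqref{eq:Lambda} with $\alpha=1$.}
\label{tab:values}
\end{table}

Lipschitz maps into complete spaces of globally nonpositive curvature extend without loss \cite{LS}, but the Euclidean Segre cone is not such a space. The completed pre-Segre--Veronese manifold is one, yet a rank-$1$ tensor has several representatives in it. We use the dominant singular vectors of the flattenings to carry a choice of representative along segments of $\HH$. The retraction is then built one interpolation condition at a time, by adapting the star-shaped construction from Brehm's proof of Kirszbraun's theorem \cite{Bre}. For equivariant extension theorems in hyperbolic space, see \cite{GK}.

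This construction ends with a compactness argument, and we do not claim an efficient algorithm. Proposition~\ref{prop:shrink} gives an explicit retraction, which shrinks a best rank-$1$ approximation and is optimal when $K=2$ or $\alpha\ge\sqrt{3-2/K}$. By Proposition~\ref{prop:rescale}, no rescaling of best approximations is optimal in the Frobenius norm when $K\ge3$. We do not treat $\alpha<1$ or complex tensors.

\subsection{Outline}
Section~\ref{sec:cones} describes the warped cone and its cover. The lower bound is proved in Section~\ref{sec:lower}, and a retraction attaining it is constructed in Section~\ref{sec:upper}. Section~\ref{sec:shrink} analyzes the shrinkage rule. In Section~\ref{sec:euclid} we specialize to the Frobenius norm and derive the applications. Three technical proofs are deferred to the appendix.

\subsection*{Notation}
Throughout, $K\ge2$, all $n_i\ge2$, and $\alpha\ge1$. The Frobenius inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|$, the segment between two tensors is $[S,T]$, and $\dist(T,\mathcal A)$ is the Frobenius distance from $T$ to a set $\mathcal A$. The unit tensors in $\X$ form the manifold $\Sp(\X)$. For a tuple $\bu=(\bu_1,\dots,\bu_d)$ of unit vectors, we write $\bu^{\otimes\bk}:=\bu_1^{\otimes k_1}\otimes\cdots\otimes\bu_d^{\otimes k_d}$. The angle between unit vectors is $\sphericalangle(\cdot,\cdot)\in[0,\pi]$.

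\section{\texorpdfstring{$\alpha$}{alpha}-warped Segre--Veronese cones}\label{sec:cones}

We first collect the facts from metric geometry that will be needed. Then we recall the distances computed in \cite{JSVV} and compare them with the Frobenius distance.

\subsection{Spaces of nonpositive curvature}
A geodesic metric space $(\mathcal M,\delta)$ is \emph{CAT(0)} if its triangles are at least as thin as the Euclidean triangles with the same side lengths \cite[Chapter II.1]{BH}. Any two points are then joined by a unique minimizing geodesic. Let $p,q,q'\in\mathcal M$, $a=\delta(p,q)$, and $a'=\delta(p,q')$. If $x$ and $x'$ lie at the fractions $s,s'\in[0,1]$ of the way from $p$ to $q$ and from $p$ to $q'$, then thinness says that
\begin{equation}\label{eq:cat0}
\delta(x,x')^2\le(sa-s'a')^2+ss'\bigl(\delta(q,q')^2-(a-a')^2\bigr).
\end{equation}
Equality holds in Euclidean space. We use two results about a complete CAT(0) space $\mathcal M$.
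\begin{enumerate}
\item[(F1)] An $L$-Lipschitz map from a subset of a Euclidean space to $\mathcal M$ has an $L$-Lipschitz extension to the whole Euclidean space \cite[Theorem A]{LS}.
\item[(F2)] For a bounded random point $\xi$ of $\mathcal M$ with separable range, $y\mapsto\mathbb E\,\delta(y,\xi)^2$ has a unique minimizer $\operatorname{bar}\xi$, and $\delta(\operatorname{bar}\xi,\operatorname{bar}\xi')\le\mathbb E\,\delta(\xi,\xi')$ \cite[Proposition 4.3 and Theorem 6.3]{Stu}.
\end{enumerate}

\subsection{The cone and its cover}
The $\alpha$-warped geometry assigns to a curve $\lambda(t)U(t)$, with $\lambda>0$ and $U\in\Sp(\X)$, the speed
\begin{equation}\label{eq:speed}
\sqrt{\dot\lambda^2+\alpha^2\lambda^2\|\dot U\|^2}.
\end{equation}
Let $\dist_\alpha$ be the resulting intrinsic distance on $\X$, where curves may pass through $0$.

Define the \emph{pre-Segre--Veronese cone} $\Y$ as $\RR\times\Sp^{n_1-1}\times\cdots\times\Sp^{n_d-1}$ with all points $(0,\bu)$ identified to one point $0$. For $p=(\lambda,\bu)$ and $q=(\mu,\bv)$, put $|p|:=|\lambda|$,
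\[
M(\bu,\bv):=\Bigl(\sum_{i=1}^dk_i\sphericalangle^2(\bu_i,\bv_i)\Bigr)^{1/2},
\]
and
\begin{equation}\label{eq:distY}
\dist_\Y(p,q):=
\begin{cases}
\sqrt{\lambda^2+\mu^2-2\lambda\mu\cos\min\{\alpha M(\bu,\bv),\pi\}},&\text{if }\lambda\mu>0,\\
|\lambda|+|\mu|,&\text{otherwise.}
\end{cases}
\end{equation}
By \cite[Section 4.2]{JSVV}, the part $\lambda>0$ is the $\alpha$-warped pre-Segre--Veronese manifold with its intrinsic distance. We include the part $\lambda<0$ so that the parities of the $k_i$ play no role. In all cases, $\dist_\Y(p,q)\le|p|+|q|$.

The group $\Gamma:=\{-1,1\}^d$ acts isometrically on $\Y$ by
\[
\sigma(\lambda,\bu):=(\sigma_1^{k_1}\cdots\sigma_d^{k_d}\lambda,\ \sigma\bu),\qquad\sigma\bu:=(\sigma_1\bu_1,\dots,\sigma_d\bu_d).
\]
Its orbits are the fibers of the map $\otimes\colon\Y\to\X$, $(\lambda,\bu)\mapsto\lambda\bu^{\otimes\bk}$. Away from $0$ this map is a Riemannian covering \cite[Section 2.3]{JSVV}, so lifting curves gives
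\begin{equation}\label{eq:distX}
\dist_\alpha(\otimes p,\otimes q)=\min_{\sigma\in\Gamma}\dist_\Y(p,\sigma q).
\end{equation}

The distance $\dist_1$ is the infimum of the Euclidean lengths of curves in $\X$. In particular, $\|P-Q\|\le\dist_1(P,Q)\le\dist_\alpha(P,Q)$. By considering images of segments, we see that \emph{a map $\HH\to\X$ is $L$-Lipschitz for the Frobenius distance on $\X$ if and only if it is $L$-Lipschitz for $\dist_1$}.

The next lemma is an instance of Berestovskii's theorem on cones; see Appendix~\ref{app:cat0}.

\begin{lemma}\label{lem:cat0}
For $\alpha\ge1$, the space $\Y$ is CAT(0), and its closed bounded subsets are compact.
\end{lemma}

\begin{remark}\label{rem:notcat0}
The quotient $\X$ need not be CAT(0). For example, let $\bk=(1,\dots,1)$ and $\alpha<\sqrt2$. The points $(1,\be_2,\be_2,\be_1,\dots,\be_1)$ and $(1,-\be_2,-\be_2,\be_1,\dots,\be_1)$ represent the same tensor. Both are at spherical distance $M=\pi/\sqrt2<\pi/\alpha$ from $(1,\be_1,\dots,\be_1)$, and they give two different minimizing geodesics in $\X$. Hence, (F1) does not apply to the Euclidean Segre cone.
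\end{remark}

\subsection{Comparison with the Frobenius distance}
Define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda^\bk_\alpha:=\sup_{0<t\le\pi/\alpha}\sqrt{\frac{1-\cos(\alpha t)}{1-\chi(t)}},\qquad
\chi(t):=
\begin{cases}
\cos^K\bigl(\min\{t/\sqrt K,\pi/2\}\bigr),&\text{if }\bk\ne(3),\\
\cos^3(t/\sqrt3),&\text{if }\bk=(3).
\end{cases}
\end{equation}
The square root tends to $\alpha$ as $t\to0$, so $\alpha\le\Lambda<\infty$. Taking $t=\pi/\alpha$ shows that
\begin{equation}\label{eq:sqrt2}
\Lambda\ge\sqrt2\quad\text{if }\bk\ne(3).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $p=(\lambda,\bu)$ and $q=(\mu,\bv)$ with $\lambda\mu>0$. Assume that $\ip{\bu_i}{\bv_i}>0$ for all $i$, or that $\bk=(3)$. Then, $\dist_\Y(p,q)\le\Lambda\|{\otimes p}-{\otimes q}\|$.
\end{lemma}

\begin{proof}
Let $\theta_i=\sphericalangle(\bu_i,\bv_i)$, $M=M(\bu,\bv)$, and $c=\prod_i\cos^{k_i}\theta_i$. We claim that $c\le\chi(M)$. For $\bk=(3)$ this is an equality. Otherwise, all $\theta_i<\pi/2$. The function $x\mapsto\log\cos\sqrt x$ is concave on $[0,\pi^2/4)$, because its derivative $-\tan\sqrt x/(2\sqrt x)$ decreases. Jensen's inequality at the points $\theta_i^2$ with weights $k_i/K$ proves the claim.

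Put $t=\min\{M,\pi/\alpha\}$. As $\chi$ is nonincreasing on $[0,M]$, we get $1-\cos(\alpha t)\le\Lambda^2(1-\chi(t))\le\Lambda^2(1-c)$. Since $\Lambda\ge1$,
\[
\dist_\Y(p,q)^2=(\lambda-\mu)^2+2\lambda\mu(1-\cos(\alpha t))\le\Lambda^2\bigl((\lambda-\mu)^2+2\lambda\mu(1-c)\bigr)=\Lambda^2\|{\otimes p}-{\otimes q}\|^2.\qedhere
\]
\end{proof}

\section{The lower bound}\label{sec:lower}

There are two obstructions to a small Lipschitz constant. One is the ratio of the intrinsic distance to the Frobenius distance on $\X$. The other is topological and is needed only in orders $2$ and $3$.

\begin{lemma}\label{lem:disk}
Let $K\in\{2,3\}$ and $\bk\ne(3)$. If $R\colon\HH\to(\X,\dist_\alpha)$ is an $L$-Lipschitz retraction, then $L\ge\sqrt2$.
\end{lemma}

\begin{proof}
After reordering, $\bk$ is $(2)$, $(1,1)$, $(2,1)$, or $(1,1,1)$. Let $\mathbf x(t)=\cos(t)\be_1+\sin(t)\be_2$ for $0\le t\le\pi$. Put $P(t)=\mathbf x(t)\otimes\mathbf x(t)$ if $K=2$, and $P(t)=\mathbf x(t)\otimes\mathbf x(t)\otimes\be_1$ if $K=3$. The identity
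\[
\mathbf x(t)\mathbf x(t)^{\mathsf T}=\frac12\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac12\begin{pmatrix}\cos2t&\sin2t\\\sin2t&-\cos2t\end{pmatrix}
\]
shows that $P(t)\in\Sp(\X)$ runs once around the boundary of a flat disk $\mathcal D\subset\HH$ of radius $1/\sqrt2$.

Sending a nonzero element of $\X$ to the line spanned by its first factor is a continuous map to $\RR\mathbb P^{n_1-1}$. The image of the loop $P$ is not null-homotopic, as its lift $\mathbf x$ to the sphere is not closed. Since $R$ fixes this loop, there must be a $T\in\mathcal D$ with $R(T)=0$. Some $P(t)$ is within distance $1/\sqrt2$ of $T$, and so $1=\dist_\alpha(R(P(t)),R(T))\le L/\sqrt2$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
If $R\colon\HH\to(\X,\dist_\alpha)$ is an $L$-Lipschitz retraction, then $L\ge\Lambda$.
\end{proposition}

\begin{proof}
Fix $0<t\le\pi/\alpha$. We show that $1-\cos(\alpha t)\le L^2(1-\chi(t))$.

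Assume first that $t/\sqrt K\le\pi/2$ or $\bk=(3)$. Take $p=(1,\bu)$ and $q=(1,\bv)$ with all angles $\sphericalangle(\bu_i,\bv_i)$ equal to $t/\sqrt K$. The identity element attains the minimum in \eqref{eq:distX}. Indeed, if $\sigma$ changes the sign of the first coordinate, then $\dist_\Y(p,\sigma q)=2$ is as large as possible. Any other $\sigma$ does not decrease an angle. Therefore,
\[
2(1-\cos(\alpha t))=\dist_\alpha(\otimes p,\otimes q)^2\le L^2\|{\otimes p}-{\otimes q}\|^2=2L^2(1-\chi(t)).
\]

In the remaining case, $\chi(t)=0$ and $\sqrt K\pi/2<t\le\pi$, so that $K\le3$. Lemma~\ref{lem:disk} gives $L^2\ge2\ge1-\cos(\alpha t)$.
\end{proof}

\section{The optimal retraction}\label{sec:upper}

In the first subsection, we extend the covering of $\X\setminus\{0\}$ to a large open subset of $\HH$. In the second, we show how a map defined on this larger cover can be corrected at one rank-$1$ tensor without undoing earlier corrections. Both subsections assume $\bk\ne(3)$. The main theorem is proved in the third.

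\subsection{Matching by singular vectors}
Let $T_{(i)}$ be the flattening of $T\in\HH$ whose rows are indexed by the first of the $k_i$ copies of $\RR^{n_i}$. Let $\Omega\subset\HH$ be the open set on which the largest singular value of each of $T_{(1)},\dots,T_{(d)}$ is simple, and put $\Z:=\HH\setminus\Omega$. We have $0\in\Z$ and $\X\setminus\{0\}\subset\Omega$. Define
\[
\widetilde\Omega:=\{(T,\bw)\mid T\in\Omega,\ \bw_i\text{ is a dominant left singular vector of }T_{(i)}\text{ of norm }1\}.
\]
These are the leading vectors of the higher-order singular value decomposition \cite{DDV}. Since the line spanned by $\bw_i$ depends continuously on $T\in\Omega$, the projection $\widetilde\Omega\to\Omega$ is a covering. The group $\Gamma$ acts freely and transitively on its fibers by $\sigma(T,\bw):=(T,\sigma\bw)$. Over $\X\setminus\{0\}$ there is a continuous $\Gamma$-equivariant map to $\Y$,
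\[
\iota(P,\bu):=(\ip{P}{\bu^{\otimes\bk}},\bu),\qquad\text{which satisfies }{\otimes}\iota(P,\bu)=P.
\]

\begin{definition}[Linked points]
Two points $(S,\bu),(T,\bv)\in\widetilde\Omega$ are \emph{linked} if $[S,T]\subset\Omega$ and they are the endpoints of a continuous lift of $[S,T]$.
\end{definition}

The construction rests on two facts: $\Z$ is far from $\X$, and linked representatives are close in $\Y$.

\begin{lemma}\label{lem:far}
For every $P\in\X$, we have $\dist(P,\Z)\ge\|P\|/\sqrt2$.
\end{lemma}

\begin{proof}
Suppose that the two largest singular values of $T_{(i)}$ both equal $s$. The singular values of $P_{(i)}$ are $\|P\|,0,\dots,0$. The Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values \cite{Mir}. Hence, $\|P-T\|^2\ge(\|P\|-s)^2+s^2\ge\|P\|^2/2$.
\end{proof}

\begin{lemma}\label{lem:linked}
Let $P,Q\in\X\setminus\{0\}$. If $(P,\bu)$ and $(Q,\bv)$ are linked, then
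\[
\dist_\Y(\iota(P,\bu),\iota(Q,\bv))\le\Lambda\|P-Q\|.
\]
\end{lemma}

\begin{proof}
If $\ip PQ\le0$, then the left side is at most $\|P\|+\|Q\|\le\sqrt2\|P-Q\|$, and \eqref{eq:sqrt2} applies.

Assume that $\ip PQ>0$, and fix $i$. Write $P_{(i)}=\bu_i\mathbf x^{\mathsf T}$ and $Q_{(i)}=\widehat\bv\mathbf y^{\mathsf T}$ with $\widehat\bv=\pm\bv_i$. As $\ip PQ=\ip{\bu_i}{\widehat\bv}\ip{\mathbf x}{\mathbf y}$, the sign can be chosen so that both factors are positive. For $0<t<1$, the flattening of $(1-t)P+tQ$ is $AB^{\mathsf T}$, where
\[
A=\begin{pmatrix}\bu_i&\widehat\bv\end{pmatrix}\quad\text{and}\quad B=\begin{pmatrix}(1-t)\mathbf x&t\mathbf y\end{pmatrix}.
\]
The $2\times2$ matrix $(B^{\mathsf T}B)(A^{\mathsf T}A)$ has positive entries. By Perron's theorem, its largest eigenvalue has a positive eigenvector $\mathbf z$. This matrix has the same nonzero eigenvalues as $AB^{\mathsf T}BA^{\mathsf T}$, and $\ip{A\mathbf z}{\bu_i}>0$. Thus, $A\mathbf z$ spans the dominant left singular space of $AB^{\mathsf T}$.

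It follows that the dominant singular vector is not orthogonal to $\bu_i$ for $0<t<1$, and the same is clear for $t=0$ and $t=1$. Along the lift it moves continuously from $\bu_i$ to $\bv_i$, so $\ip{\bu_i}{\bv_i}>0$. This holds for every $i$. Writing $P=\lambda\bu^{\otimes\bk}$ and $Q=\mu\bv^{\otimes\bk}$, we deduce $\lambda\mu>0$ from $\ip PQ>0$. Now apply Lemma~\ref{lem:compare}.
\end{proof}

\subsection{Interpolating one more tensor}

\begin{definition}[Admissible maps]
A map $f\colon\widetilde\Omega\to\Y$ is \emph{$L$-admissible} if
\begin{enumerate}
\item[(A1)] $f(\sigma x)=\sigma f(x)$ for all $\sigma\in\Gamma$ and $x\in\widetilde\Omega$;
\item[(A2)] $\dist_\Y(f(S,\bu),f(T,\bv))\le L\|S-T\|$ whenever $(S,\bu)$ and $(T,\bv)$ are linked;
\item[(A3)] $|f(T,\bw)|\le L\,\dist(T,\Z)$ for all $(T,\bw)\in\widetilde\Omega$.
\end{enumerate}
It has \emph{compact support} if it equals $0$ over the complement of a compact subset of $\Omega$. It \emph{interpolates} $P\in\X\setminus\{0\}$ if $f=\iota$ on the fiber over $P$.
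\end{definition}

For a map with compact support, (A3) follows from (A2) by moving from $T$ toward a nearest point of $\Z$.

\begin{lemma}\label{lem:descend}
Let $f$ be $L$-admissible. Define $R(T):=\otimes f(T,\bw)$ for $T\in\Omega$ and $R(T):=0$ for $T\in\Z$. Then, $R\colon\HH\to(\X,\dist_\alpha)$ is $L$-Lipschitz and fixes every tensor that $f$ interpolates.
\end{lemma}

\begin{proof}
By (A1), $R$ is well defined. If $[S,T]\subset\Omega$, then the Lipschitz bound follows from (A2) and \eqref{eq:distX}. Otherwise, $[S,T]$ contains some $Z\in\Z$, and (A3) gives
\[
\dist_\alpha(R(S),R(T))\le\|R(S)\|+\|R(T)\|\le L\|S-Z\|+L\|Z-T\|=L\|S-T\|.
\]
The last claim holds because ${\otimes}\iota(P,\bu)=P$.
\end{proof}

The next proposition is the key step. As in \cite{Bre}, the map is redefined on the set where it conflicts with the new interpolation condition. This set is star-shaped and stays inside $\Omega$, so the covering is trivial over it.

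\begin{proposition}[One more tensor]\label{prop:step}
Let $L'>L\ge\Lambda$. Let $f$ be an $L$-admissible map with compact support that interpolates the tensors in a set $\mathcal A\subset\X\setminus\{0\}$, and let $P\in\X\setminus\{0\}$. Then, there is an $L'$-admissible map with compact support that interpolates the tensors in $\mathcal A\cup\{P\}$.
\end{proposition}

\begin{proof}
Choose $(P,\bu)\in\widetilde\Omega$ and put $p=\iota(P,\bu)$. If $f(P,\bu)=p$, then $f$ itself works by (A1). So assume that $f(P,\bu)\ne p$. The set
\[
\W:=\{T\in\HH\mid[P,T]\subset\Omega\}
\]
is open and star-shaped about $P$. Hence, the covering has a continuous section $T\mapsto(T,\bw(T))$ over $\W$ with $\bw(P)=\bu$. The map $g(T):=f(T,\bw(T))$ is $L$-Lipschitz on every segment in $\W$. Define
\[
h(T):=\dist_\Y(p,g(T))-L'\|T-P\|\quad\text{and}\quad\CC:=\{T\in\W\mid h(T)\ge0\}.
\]

\emph{The shape of $\CC$.}
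For a unit tensor $E$, the point $P+tE$ with $t\geq 0$ lies in $\W$ precisely when $t<b$, for some $b\in(0,\infty]$. The function $t\mapsto h(P+tE)$ is continuous and positive at $0$. It is strictly decreasing because $L'>L$. If $b<\infty$, then $P+bE\in\Z$, so $b\ge\|P\|/\sqrt2$ by Lemma~\ref{lem:far}. Whether or not $b$ is finite, compact support implies that $g(P+tE)=0$ once $t$ is sufficiently close to $b$. For these $t$ we have $h(P+tE)=\|P\|-L't$, which becomes negative since $L'>\sqrt2$.

Consequently, $h(P+tE)$ has a unique zero $\tau(E)\in(0,b)$. The function $\tau$ is continuous, because $\W$ is open and the signs of $h$ at $P+(\tau(E)\pm\epsilon)E$ persist when the direction is perturbed. Thus,
\[
\CC=\{P+tE\mid\|E\|=1,\ 0\le t\le\tau(E)\}
\]
is a compact subset of $\W$, and its boundary consists of the points $P+\tau(E)E$.

\emph{The new map.}
Set $g':=g$ on $\W\setminus\CC$. For $B\in\partial\CC$ and $s\in[0,1]$, let $g'(P+s(B-P))$ be the point at the fraction $s$ of the geodesic from $p$ to $g(B)$ in $\Y$. Then, $g'(P)=p$, and $g'=g$ on $\partial\CC$. We claim that for every $T\in\W$,
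\begin{equation}\label{eq:pointwise}
\dist_\Y(g'(T),g'(T'))\le L'\|T-T'\|\quad\text{for all $T'$ sufficiently close to $T$.}
\end{equation}
For $T=P$ this is an equality, as $h=0$ on $\partial\CC$. Next, let $T=P+s(B-P)\ne P$ and $T'=P+s'(B'-P)$ both lie in $\CC$, with $B,B'\in\partial\CC$. If $T'$ is close to $T$, then $B'$ is close to $B$ by continuity of $\tau$, and so $[B,B']\subset\W$. With $a=\|B-P\|$ and $a'=\|B'-P\|$, we then have
\[
\dist_\Y(p,g(B))=L'a,\qquad\dist_\Y(p,g(B'))=L'a',\qquad\dist_\Y(g(B),g(B'))\le L'\|B-B'\|.
\]
By Lemma~\ref{lem:cat0} and \eqref{eq:cat0},
\[
\dist_\Y(g'(T),g'(T'))^2\le L'^2\Bigl((sa-s'a')^2+ss'\bigl(\|B-B'\|^2-(a-a')^2\bigr)\Bigr)=L'^2\|T-T'\|^2.
\]
Finally, suppose that $T'$ is close to $T$ and that they are not both in $\CC$. Then, neither is interior to $\CC$, so $g'=g$ at both points. This proves \eqref{eq:pointwise}.

Define $f'(T,\sigma\bw(T)):=\sigma g'(T)$ for $T\in\W$ and $\sigma\in\Gamma$, and define $f':=f$ over $\Omega\setminus\CC$. The open sets $\W$ and $\Omega\setminus\CC$ cover $\Omega$, and the definitions agree on the overlap. The map $f'$ satisfies (A1) and has compact support. Along a lifted segment, it satisfies the estimate \eqref{eq:pointwise} around every point. A curve with this property is $L'$-Lipschitz, as is seen by considering the last parameter at which the bound from the initial point holds. This gives (A2), and hence (A3).

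\emph{The interpolation conditions.}
By construction, $f'$ interpolates $P$. Let $Q\in\mathcal A$, so that $Q\ne P$. If $Q\in\W$, then $(Q,\bw(Q))$ is linked to $(P,\bu)$, and $g(Q)=\iota(Q,\bw(Q))$. Lemma~\ref{lem:linked} yields $h(Q)\le(\Lambda-L')\|P-Q\|<0$. Therefore, $Q\notin\CC$ in every case, and $f'=f$ over $Q$.
\end{proof}

\subsection{Segre--Veronese cones}
The group $G:=(\RR\setminus\{0\})\times\mathrm O(n_1)\times\cdots\times\mathrm O(n_d)$ acts on $\HH$ by scaling and by orthogonal changes of basis, and it preserves $\X$. We can now prove the main result, including that optimality is compatible with these symmetries.

\begin{theorem}[Optimal retraction]\label{thm:main}
Let $K\ge2$, $n_1,\dots,n_d\ge2$, and $\alpha\ge1$. The least Lipschitz constant of a retraction $(\HH,\|\cdot\|)\to(\X,\dist_\alpha)$ is the number $\Lambda^\bk_\alpha$ in \eqref{eq:Lambda}. It is attained by a retraction that commutes with $G$.
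\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lower}, only the retraction remains to be constructed. Let $\bk\ne(3)$ for now.

\emph{Existence.}
Let $P_1,P_2,\dots$ be dense in $\X\setminus\{0\}$. The constant map $0$ is $\Lambda$-admissible and has compact support. Applying Proposition~\ref{prop:step} to it $m$ times, with increments $L'-L=1/m^2$, gives a $(\Lambda+1/m)$-admissible map $f_m$ that interpolates $P_1,\dots,P_m$. These maps are equicontinuous by (A2) and pointwise bounded by (A3). By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise to a $\Lambda$-admissible map $f$. It interpolates every $P_j$ and, by continuity, all of $\X\setminus\{0\}$. Lemma~\ref{lem:descend} turns any such $f$ into a $\Lambda$-Lipschitz retraction.

\emph{Symmetry.}
An element $\gamma=(c,O_1,\dots,O_d)\in G$ acts on $\widetilde\Omega$ by $(T,\bw)\mapsto(\gamma T,(O_i\bw_i)_i)$. It acts on $\Y$ by $(\lambda,\bu)\mapsto(c\lambda,(O_i\bu_i)_i)$, which multiplies distances by $|c|$. These actions commute with $\Gamma$, $\iota$, and $\otimes$. Hence, every conjugate $\gamma^{-1}f\gamma$ is $\Lambda$-admissible and interpolates $\X\setminus\{0\}$.

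Draw $\gamma$ from the normalized Haar measure on $G_m:=\{\gamma\in G\mid e^{-m}\le|c|\le e^m\}$, and put $\bar f_m(x):=\operatorname{bar}\bigl(\gamma^{-1}f(\gamma x)\bigr)$. Barycenters commute with similarities, so (F2) shows that $\bar f_m$ is also $\Lambda$-admissible and interpolates $\X\setminus\{0\}$. For fixed $\gamma_0\in G$, the point $\gamma_0^{-1}\bar f_m(\gamma_0x)$ is the same barycenter with $G_m\gamma_0$ in place of $G_m$. The two probability measures differ by $O(1/m)$ in total variation, and the points $\gamma^{-1}f(\gamma x)$ form a bounded set by (A3). Thus, (F2) gives $\dist_\Y(\gamma_0^{-1}\bar f_m(\gamma_0x),\bar f_m(x))\to0$. A subsequential limit of the $\bar f_m$ therefore commutes with $G$, and so does its retraction.

\emph{The case $\bk=(3)$.}
By \eqref{eq:distX}, $\otimes$ is now an isometry from the half $\lambda\ge0$ of $\Y$ onto $\X$. This half is closed and convex in $\Y$, so $\X$ is a complete CAT(0) space. The identity $(\X,\|\cdot\|)\to(\X,\dist_\alpha)$ is $\Lambda$-Lipschitz by Lemma~\ref{lem:compare}, and (F1) extends it to $\HH$. The averaging above, carried out directly in $\X$, makes the extension commute with $G$.
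\end{proof}

\begin{remark}
Section~\ref{sec:lower} uses only tensors in the linear span of $\X$. Hence, the constant is the same if $\HH$ is replaced by its subspace of partially symmetric tensors. If all $k_i$ are even, then it is also the least constant for retractions onto the positive half $\{\lambda\bu^{\otimes\bk}\mid\lambda\ge0\}$. Indeed, collapsing the negative half to $0$ is $1$-Lipschitz for $\dist_\alpha$, and Section~\ref{sec:lower} needs only the positive half to be fixed.
\end{remark}

\section{Shrinking the best approximation}\label{sec:shrink}

We now ask what can be achieved by changing only the norm of a best approximation. Put
\[
\kappa:=\sqrt{2-2/K}\quad\text{and}\quad\beta:=\sqrt{1+\kappa^2}=\sqrt{3-2/K}.
\]
The number $\kappa$ is the maximal curvature of $\Sp(\X)$ found in \cite[Theorem 1.2]{BE}. Call a tensor \emph{normal at} $U\in\Sp(\X)$ if it is orthogonal to $U$ and to the tangent space $\mathrm T_U\Sp(\X)$. We need a global form of the curvature bound, of the type by which Federer characterized the reach \cite[Theorem 4.18]{Fed}. It is proved in Appendix~\ref{app:normal}.

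\begin{lemma}\label{lem:normal}
If $U,V\in\Sp(\X)$ and $N$ is normal at $U$, then $|\ip NV|\le\kappa\|N\|(1-\ip UV)$.
\end{lemma}

Consequently, for $T=aU+N$ with $N$ normal at $U$,
\begin{equation}\label{eq:growth}
\ip T{U-V}\ge\tfrac12(a-\kappa\|N\|)\,\|U-V\|^2\quad\text{for all }V\in\Sp(\X).
\end{equation}
Given $T\in\HH$, let $U$ maximize $\ip TU$ over $\Sp(\X)$, and let $a$ be the maximum. Then, $aU$ is a best approximation, and $N=T-aU$ is normal at $U$ with norm $\nu:=\dist(T,\X)$. Put $\rho:=a-\kappa\nu$. If $\rho>0$, then $U$ is unique by \eqref{eq:growth}. So we obtain a well-defined retraction
\[
R_0(T):=\max\{\rho,0\}\,U.
\]

\begin{proposition}[Shrinkage]\label{prop:shrink}
The retraction $R_0\colon\HH\to(\X,\dist_\alpha)$ is $\max\{\alpha,\beta\}$-Lipschitz, and $\|T-R_0(T)\|\le\beta\,\dist(T,\X)$. Its Lipschitz constant is the least possible if $K=2$ or $\alpha\ge\beta$.
\end{proposition}

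\begin{proof}
The functions $a$ and $\nu$ of $T$ are $1$-Lipschitz. Adding the inequalities \eqref{eq:growth} for two tensors $T$ and $T'$ gives
\begin{equation}\label{eq:monotone}
\ip{T-T'}{U-U'}\ge\tfrac12(\rho+\rho')\|U-U'\|^2.
\end{equation}
Hence, $U$ is locally Lipschitz on the open set where $\rho>0$. Along a segment $T(t)$ in this set, $a$, $\nu$, and $U$ are differentiable almost everywhere. At such a parameter, split $\dot T=\dot T_{\mathrm r}+\dot T_{\mathrm t}+\dot T_{\mathrm n}$ into its component along $U$, its component in $\mathrm T_U\Sp(\X)$, and its normal component.

Since $\ip T{\dot U}=0$, we have $\dot a=\ip{\dot T}U$, so $|\dot a|=\|\dot T_{\mathrm r}\|$. From $\nu^2=\|T\|^2-a^2$ we get $\nu\dot\nu=\ip{\dot T}N$. Thus, $|\dot\nu|\le\|\dot T_{\mathrm n}\|$ if $\nu>0$, while $\dot\nu=0$ if $\nu=0$. Finally, \eqref{eq:monotone} gives $\ip{\dot T}{\dot U}\ge\rho\|\dot U\|^2$, so $\rho\|\dot U\|\le\|\dot T_{\mathrm t}\|$. By \eqref{eq:speed} and the Cauchy--Schwarz inequality, the squared speed of $R_0(T(t))$ is
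\[
(\dot a-\kappa\dot\nu)^2+\alpha^2\rho^2\|\dot U\|^2\le\beta^2\bigl(\|\dot T_{\mathrm r}\|^2+\|\dot T_{\mathrm n}\|^2\bigr)+\alpha^2\|\dot T_{\mathrm t}\|^2.
\]
This proves the Lipschitz bound for segments on which $\rho>0$. For any other segment $[S,T]$, integrate $|\dot\rho|\le\beta\|\dot T\|$ from each endpoint up to the first point where $\rho\le0$. This yields $\dist_\alpha(R_0(S),R_0(T))\le\|R_0(S)\|+\|R_0(T)\|\le\beta\|S-T\|$.

The error satisfies $\|T-R_0(T)\|^2=\nu^2+\min\{a,\kappa\nu\}^2\le\beta^2\nu^2$. Optimality follows from Proposition~\ref{prop:lower}, because $\Lambda\ge\alpha$ always, and $\Lambda\ge\sqrt2=\beta$ for $K=2$.
\end{proof}

\begin{proposition}[Rescaling cannot do better]\label{prop:rescale}
Let $R\colon\HH\to\X$ be a retraction such that every $R(T)$ is a scalar multiple of a best approximation of $T$ in $\X$. If $R$ is $L$-Lipschitz in the Frobenius norm, then $L\ge\beta$.
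\end{proposition}

\begin{proof}
Let $U(t)$ be the tensor all of whose $K$ factors equal $\cos(t/\sqrt K)\be_1+\sin(t/\sqrt K)\be_2$. This is a unit-speed curve in $\Sp(\X)$. The tensor $U''(0)+U(0)$ is $2/K$ times the sum of the $\binom K2$ basis tensors with two factors $\be_2$ and all other factors $\be_1$. It therefore equals $\kappa N_0$ for a unit tensor $N_0$ that is normal at $U(0)$. The Weingarten map $A$ of $\Sp(\X)$ in the direction $N_0$ thus satisfies $\ip{AU'(0)}{U'(0)}=\kappa$. Expanding Lemma~\ref{lem:normal} to second order shows that the operator norm of $A$ is at most $\kappa$. Hence, $AU'(0)=\kappa U'(0)$.

Extend $N_0$ to a unit normal field $N(t)$ along $U(t)$ that is parallel in the normal bundle. Then, $N'(0)=-\kappa U'(0)$. For $a>\kappa$, the tensor $T(t)=aU(t)+N(t)$ has the unique best approximation $aU(t)$ by \eqref{eq:growth}. So $R(T(t))$ is a multiple of $U(t)$, which implies
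\[
\|R(T(t))-R(T(0))\|\ge\|R(T(0))\|\,|t|+o(t),\quad\text{whereas}\quad\|T(t)-T(0)\|=(a-\kappa)|t|+o(t).
\]
Therefore, $\|R(aU(0)+N_0)\|\le L(a-\kappa)$. Letting $a\to\kappa$ gives $R(\kappa U(0)+N_0)=0$. Comparing with the fixed point $(\kappa+\kappa^{-1})U(0)$, we find $\kappa+\kappa^{-1}\le L\sqrt{1+\kappa^{-2}}$, that is, $L\ge\beta$.
\end{proof}

\section{The Euclidean geometry}\label{sec:euclid}

We conclude with the case $\alpha=1$. In this section, all Lipschitz constants refer to the Frobenius norm.

\begin{corollary}[Optimal retraction in the Frobenius norm]\label{cor:frobenius}
The least Lipschitz constant of a retraction $\HH\to\X$ is $\Lambda^\bk_1$. For $\bk\ne(3)$, it is a nondecreasing function of $K$ alone. It equals $\sqrt2$ for $K\le4$, exceeds $\sqrt2$ for $K\ge5$, and tends to
\begin{equation}\label{eq:limit}
\sup_{0<t\le\pi}\sqrt{\frac{1-\cos t}{1-e^{-t^2/2}}}<1.42
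\end{equation}
as $K\to\infty$. For $\bk=(3)$, it is less than $\sqrt2$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main} together with the observation after \eqref{eq:distX}. Let $\bk\ne(3)$. As $\log\cos\sqrt x$ is concave and vanishes at $0$, the quotient $x^{-1}\log\cos\sqrt x$ increases to $-1/2$ when $x$ decreases to $0$. Taking $x=t^2/K$ shows that $\chi(t)$ is nondecreasing in $K$ and tends to $e^{-t^2/2}$. This proves the monotonicity and the formula for the limit. For $K=4$,
\[
\frac{1-\cos t}{1-\cos^4(t/2)}=\frac2{1+\cos^2(t/2)}\le2,
\]
with equality only at $t=\pi$. Together with \eqref{eq:sqrt2}, this settles $K\le4$. For $K\ge5$ we have $\chi(\pi)>0$, so $\Lambda^\bk_1>\sqrt2$. The inequality in \eqref{eq:limit} is verified in Appendix~\ref{app:limit}.

For $\bk=(3)$, we have $\chi(t)\le\cos^4(t/2)$ on $[0,\pi]$ and $\chi(\pi)<0$. So the quotient in \eqref{eq:Lambda} is less than $2$ on $(0,\pi]$, and it tends to $1$ at $0$.
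\end{proof}

Since $\beta\ge\sqrt{7/3}>1.52$ for $K\ge3$, Proposition~\ref{prop:rescale} shows that in these orders every optimal retraction changes the direction of the best approximation of some tensor.

\begin{corollary}[Approximation, interpolation, and averaging]\label{cor:applications}
Let $\Lambda=\Lambda^\bk_1<1.42$, and let $R$ be a $\Lambda$-Lipschitz retraction onto $\X$.
\begin{enumerate}
\item For all $T,E\in\HH$ and $P\in\X$,
\[
\|R(P+E)-P\|\le\Lambda\|E\|\quad\text{and}\quad\|T-R(T)\|\le(1+\Lambda)\,\dist(T,\X).
\]
\item Every $\ell$-Lipschitz map from a subset of a Euclidean space to $\X$ extends to a $\Lambda\ell$-Lipschitz map from the whole space to $\X$. This statement fails for every factor smaller than $\Lambda$.
\item The average $\operatorname{av}(P_1,\dots,P_m):=R\bigl(\frac1m\sum_jP_j\bigr)$ of tensors in $\X$ lies in $\X$, is symmetric in its arguments, satisfies $\operatorname{av}(P,\dots,P)=P$, and obeys
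\[
\|\operatorname{av}(P_1,\dots,P_m)-\operatorname{av}(Q_1,\dots,Q_m)\|\le\frac\Lambda m\sum_{j=1}^m\|P_j-Q_j\|.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first inequality holds because $R(P)=P$. The second follows from it by taking for $P$ a best approximation of $T$. For the extension, Kirszbraun's theorem \cite{Kir}, which is (F1) with $\mathcal M=\HH$, gives an $\ell$-Lipschitz map into $\HH$, and we compose it with $R$. The factor is optimal because an extension of the identity of $\X\subset\HH$ is a retraction. The third claim is immediate.
\end{proof}

\appendix
\section{Proofs of the technical results}

\subsection{Proof of Lemma~\ref{lem:cat0}}\label{app:cat0}
Let $\Sigma$ be the Riemannian product of the spheres of dimensions $n_i-1$ and radii $\alpha\sqrt{k_i}\ge1$. Its distance function is $\alpha M$. Its sectional curvatures are at most $1$, so it is locally CAT(1) \cite[Theorem II.1A.6]{BH}. A nonconstant closed geodesic goes around a great circle in some factor, so its length is at least $2\pi$. A compact, locally CAT(1) length space with no isometrically embedded circle shorter than $2\pi$ is CAT(1) \cite[Proposition II.4.16]{BH}. Hence, $\Sigma$ is CAT(1).

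By Berestovskii's theorem \cite[Theorem II.3.14]{BH}, the Euclidean cone over a CAT(1) space is CAT(0). Formula \eqref{eq:distY} says that $\Y$ consists of two copies of the cone over $\Sigma$, glued at their apexes. Gluing two CAT(0) spaces at a point gives a CAT(0) space \cite[Theorem II.11.1]{BH}. Closed bounded sets are compact because $\Sigma$ is compact. \qed

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
Write $U=\pm\bu^{\otimes\bk}$ and $V=\pm\bv^{\otimes\bk}$. Let $\theta_i=\sphericalangle(\bu_i,\bv_i)$ and $c=|\ip UV|=\prod_i|\cos\theta_i|^{k_i}$. It suffices to show that the normal component of $V$ at $U$ has norm at most $\kappa(1-c)$. For $c=0$ this holds because $\kappa\ge1$, so let $c>0$.

Moving $\bu_i$ in a unit direction $\dot\bu_i\perp\bu_i$ produces a tangent vector of norm $\sqrt{k_i}$ whose inner product with $V$ is $\pm k_ic\ip{\dot\bu_i}{\bv_i}/\cos\theta_i$. Tangent vectors belonging to different $i$ are orthogonal. Hence, the projection of $V$ to $\mathrm T_U\Sp(\X)$ has squared norm
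\[
c^2\sum_{i=1}^dk_i\tan^2\theta_i=c^2\Bigl(\sum_{i=1}^d\frac{k_i}{\cos^2\theta_i}-K\Bigr)\ge Kc^2(c^{-2/K}-1),
\]
by the inequality of arithmetic and geometric means. The squared norm of the normal component is thus at most
\[
\varphi(c):=1+(K-1)c^2-Kc^{2-2/K}.
\]
We have $\varphi(1)=\varphi'(1)=0$ and, for $0<c\le1$,
\[
\varphi''(c)=2(K-1)\bigl(1-(1-2/K)c^{-2/K}\bigr)\le\frac{4(K-1)}K=2\kappa^2.
\]
Taylor's theorem gives $\varphi(c)\le\kappa^2(1-c)^2$. \qed

\subsection{Proof of the inequality in \texorpdfstring{\eqref{eq:limit}}{(6.1)}}\label{app:limit}
Let $C=1.42^2=2.0164$ and $\psi(t)=C(1-e^{-t^2/2})-1+\cos t$. The quotient in \eqref{eq:limit} tends to $1$ at $0$, so it suffices to show that $\psi>0$ on $(0,\pi]$. We have $\psi(0)=0$ and
\[
\psi'(t)=te^{-t^2/2}(C-\omega(t)),\quad\text{where }\omega(t)=e^{t^2/2}\,\frac{\sin t}t.
\]
The product formula for the sine shows that $\log\omega$ is a concave function of $t^2$ for $0<t<\pi$. Moreover, $\omega(0^+)=1$, $\omega(3.08)>2.29$, and $\omega(3.09)<1.98$. So the set where $\omega\ge C$ is an interval $[t_1,t_2]$ with $t_1>0$ and $3.08<t_2<3.09$. The function $\psi$ increases strictly on $[0,t_1]$, decreases on $[t_1,t_2]$, and increases on $[t_2,\pi]$. Finally,
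\[
\psi(t_2)\ge(C-2)+(1+\cos3.09)-Ce^{-3.08^2/2}>0.0164+0.00133-0.01757>0.
\]
This proves the inequality. \qed

\end{document}
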